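# Tight Network Size for Distance-Filtered Resilient Consensus with Half-Space Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to absolute constants, the smallest complete network on which distance-filtered projected consensus withstands $f$ Byzantine agents, when the normal agents are constrained to half-spaces of $\mathbb R^m$ with a singleton intersection. For stepsizes at most $1/(n-f)$, every arrangement of half-spaces requires $n=\Omega\big(m\sqrt f+f\sqrt{m\log 2m}\big)$ agents. Uniformly random half-spaces through a common point attain this order, with exponential convergence for stepsizes at most $1/n$. In comparison, the known necessary redundancy condition can be met with $m+3f+1$ agents, while the known sufficient condition requires more than $8mf$.

## I. Introduction

Resilient consensus becomes expensive in high dimensions. Agreement inside the convex hull of the normal agents' values in $\mathbb R^m$, in the presence of $f$ Byzantine agents, takes at least $(m+1)f+1$ agents [1]. In constrained consensus [2], the agreed point must instead lie in each agent's private convex set. The resilient algorithm of Wang, Mou and Sundaram [3] for this problem is also built on convex hulls, and it assumes neighborhoods of size at least $(m+1)f+2$.

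A much simpler rule was proposed by Gupta, Doan and Vaidya [4]: each agent discards the $f$ received values farthest from its own, averages, and projects. Zhu, Lin, Velasquez and Liu [5], whose work is the closest to ours, analyzed this rule for constrained consensus. They gave a necessary and a sufficient redundancy condition, specialized the latter to half-spaces, and left the gap between the two open. Neither condition mentions the dimension. This raises the question of whether the rule escapes the product $mf$, and by how much.

We answer this question for half-spaces. The sufficient condition of [5] never escapes the product, since it forces $n>8mf$. The algorithm itself does, and the smallest network on which it can succeed has size of order
$$m\sqrt f+f\sqrt{m\log 2m}.$$

The main contribution is the lower bound. Impossibility results in this area, such as the breakdown bound of [6], typically exhibit one hard instance in a class. Ours holds on every instance, so no design of the half-spaces can evade it. It is a statement about this algorithm: agents that exchange their entire sets can succeed under $2f$-redundancy alone, as shown by Liu and Vaidya [7].

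## II. Problem and Results

There are $n$ agents on a complete graph, of which at most $f\ge1$ are Byzantine. Let $\mathcal H$ be the set of normal agents and $h=|\mathcal H|$. Each $i\in\mathcal H$ holds a half-space
$$\mathcal X_i=\{x\in\mathbb R^m: a_i^\top x\le b_i\},\qquad \|a_i\|=1,$$
and $\bigcap_{i\in\mathcal H}\mathcal X_i=\{x^*\}$. Write $\mathrm P_i$ for the Euclidean projection onto $\mathcal X_i$, and $s_+=\max\{s,0\}$. Logarithms are natural.

Agent $i$ starts at $x_i(0)\in\mathcal X_i$. At time $t$ it receives a value $x_{ji}(t)$ from each $j\ne i$, which equals $x_j(t)$ if $j$ is normal. It discards the $f$ values farthest from $x_i(t)$. With $\mathcal M_i(t)$ denoting the remaining senders, it sets
$$x_i(t+1)=\mathrm P_i\Big[x_i(t)+\alpha\sum_{j\in\mathcal M_i(t)}\big(x_{ji}(t)-x_i(t)\big)\Big].\tag{1}$$
Ties are broken by an arbitrary priority order, which may depend on $i$ and $t$. The Byzantine agents know the sets, the states and these orders, and may send different values to different agents.

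**Definition 1.** Algorithm (1) is *resilient* on an instance if $x_i(t)\to x^*$ for all $i\in\mathcal H$, whatever the initial states and the Byzantine messages.

In [5], $\mathcal H$ is called *$k$-redundant* if $\bigcap_{i\in\mathcal S}\mathcal X_i=\{x^*\}$ for all $\mathcal S\subseteq\mathcal H$ with $|\mathcal S|\ge n-k$. It is shown there that $2f$-redundancy is necessary. It is also shown that $k$-redundancy is sufficient, for small $\alpha$, if some $\mu>0$ satisfies
$$k>\frac{4f}{\mu^2}+2f-1,\qquad \max_{i\in\mathcal S}\operatorname{dist}(x,\mathcal X_i)\ge\mu\|x-x^*\|\tag{2}$$
for all such $\mathcal S$ and all $x$. We first translate these conditions into network sizes.

**Proposition 1.** *Suppose that exactly $f$ agents are Byzantine. There is a $2f$-redundant half-space instance with $n=m+3f+1$. Every $k$-redundant half-space instance satisfying (2) has $n-f>8mf$.*

The next two theorems locate the true threshold.

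**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Suppose that exactly $f$ agents are Byzantine and $0<\alpha\le1/(n-f)$. If algorithm (1) is resilient on a half-space instance with a singleton intersection, then*
$$n\ge c\big(m\sqrt f+f\sqrt{m\log 2m}\big).$$

This range of stepsizes includes all those allowed by the convergence theorem of [5].

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose that $n\ge C\big(m\sqrt f+f\sqrt{m\log 2m}\big)$. Let $a_1,\dots,a_n$ be independent and uniform on the unit sphere, and let $b_i=a_i^\top x^*$. With probability at least $1-e^{-m}$, the following holds simultaneously for every set of at most $f$ Byzantine agents. The normal half-spaces intersect in $\{x^*\}$, and for every $0<\alpha\le1/n$, every execution of (1) satisfies*
$$\sum_{i\in\mathcal H}\|x_i(t)-x^*\|^2\le\Big(1+\frac m{10}\Big)\Big(1-\frac{\alpha n}{40m}\Big)^t\sum_{i\in\mathcal H}\|x_i(0)-x^*\|^2 .$$

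**Corollary 1.** *The least $n$ for which (1), with some stepsize at most $1/(n-f)$, is resilient against $f$ Byzantine agents on some half-space instance with a singleton intersection is $\Theta\big(m\sqrt f+f\sqrt{m\log 2m}\big)$.*

For example, let $f=m$. The necessary condition of [5] can be met with $4m+1$ agents, and its sufficient condition needs more than $8m^2$. The threshold is $\Theta(m^{3/2}\sqrt{\log 2m})$.

**Remark 1.** The constants are not optimized, and the value of $c$ given by the proof is extremely small. The theorems determine the order of growth and are not numerical design rules. □

## III. Analysis

We prove the three results in turn. By translation, assume throughout that $x^*=0$, so that all $b_i\ge0$.

### A. Proof of Proposition 1

By Gale's lemma [8], there are $m+2f+1$ unit vectors in $\mathbb R^m$, with repetition allowed, such that every open hemisphere contains at least $f+1$ of them. Use them as the $a_i$, $i\in\mathcal H$, with $b_i=0$. Every $x\neq0$ then violates at least $f+1$ constraints, while a subset of $\mathcal H$ of size at least $n-2f$ omits at most $f$ of them. This proves the first claim.

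For the second claim, let $\|x\|=1$. By (2), fewer than $n-k$ normal sets are at distance less than $\mu$ from $x$. Hence
$$\sum_{i\in\mathcal H}(a_i^\top x)_+^2\ge\sum_{i\in\mathcal H}\operatorname{dist}(x,\mathcal X_i)^2\ge(k-f+1)\mu^2>4f .$$
The average of the left side over the unit sphere is $h/(2m)$, so $h>8mf$. ∎

### B. Proof of Theorem 1

The proof has two parts. Lemmas 1–3 construct attacks and deduce that the clipped constraint violations at a point can never nearly cancel. Lemmas 4 and 5, combined with two random perturbations, show that this property requires many agents.

Assume that (1) is resilient, with $h=n-f$ and $\alpha h\le1$. We have $h\ge f+2$, since otherwise the Byzantine agents freeze every agent by echoing its own state.

If $b_j>0$, redefine $a_j=0$ and leave $\mathcal X_j$ unchanged. Put $w_j(x)=(a_j^\top x)_+$. For all $x$ near $0$,
$$\mathrm P_j[x]=x-w_j(x)a_j,\qquad \operatorname{dist}(x,\mathcal X_j)=w_j(x).\tag{3}$$
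Because the intersection is a singleton, the $a_j$ positively span $\mathbb R^m$, and so $h\ge m+1$. This proves the theorem for $f<10^8$ if $c$ is small enough.

From now on let $f\ge10^8$, and set
$$q=\lfloor f/10^8\rfloor,\qquad \varepsilon=10^{-23}.$$
Let $r(x)$ be the $q$-th largest of the numbers $w_j(x)$. Sums without a stated range are over $\mathcal H$, and time indices are suppressed.

**Lemma 1.** *Let $i\in\mathcal H$ and $0\le\ell\le f$. Let $\mathcal D$ consist of the $\ell$ other normal agents that $i$ ranks farthest, and let $\rho$ be the least of their distances from $x_i$. If $u=0$ or $\|u\|<\ell\rho$, the Byzantine agents can make the sum in (1) equal to*
$$\sum_{j\in\mathcal H\setminus\mathcal D}(x_j-x_i)+u .$$

*Proof of Lemma 1:* Let $\ell$ Byzantine agents send $x_i+u/\ell$, and let the others send values farther from $x_i$ than all normal states. If $\ell=0$ or $\rho>0$, agent $i$ discards exactly the remote values and those from $\mathcal D$. If $\rho=0$, both expressions vanish. ∎

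In particular, the adversary can replace the values from $\mathcal D$ by any $\ell$ points at distance less than $\rho$ from $x_i$.

**Lemma 2.** *For every $x\ne0$, $\;r(x)>f\|x\|/(12h)$.*

*Proof of Lemma 2:* Suppose that this fails at $x$. By homogeneity we may assume (3). Let $\mathcal S$ consist of $q$ agents with the largest $w_j(x)$, and let $R=\|x\|/2$. Start from $x_j=\mathrm P_j[x]$. We show that the adversary can maintain $\|x_j-x\|\le R$ for all $j\notin\mathcal S$, which contradicts resilience. The bound holds initially.

Fix $i\notin\mathcal S$ and apply Lemma 1 with $\ell=f$ and
$$u=-\sum_{j\in\mathcal S\setminus\mathcal D}(x_j-x_i)+u',\qquad\|u'\|\le f\rho/3 .$$
This choice is admissible because $q\le f/2$. The point to be projected is $v=y+\alpha u'$, where $y$ is a convex combination of states of agents outside $\mathcal S$. Thus $\|y-x\|\le R$.

Let $s=\alpha f\rho/3$. If $\|y-x\|\le s$, choose $u'$ so that $v=x$. The new state is then $\mathrm P_i[x]$, as required.

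Otherwise $s<R$, and we choose $u'$ so that $\|v-x\|\le R-s$. All retained values are within $\rho$ of $x_i\in\mathcal X_i$, so $\operatorname{dist}(v,\mathcal X_i)\le\alpha h\rho$. The projection inequality $\langle v-\mathrm P_i[v],\mathrm P_i[v]-\mathrm P_i[x]\rangle\ge0$ gives
$$\|\mathrm P_i[v]-x\|^2\le\|v-x\|^2+2\operatorname{dist}(v,\mathcal X_i)\,w_i(x)\le(R-s)^2+sR\le R^2 .$$
Thus the bound is maintained. ∎

**Lemma 3.** *For every $x\neq0$,*
$$\Big\|\sum_j\min\{w_j(x),r(x)\}\,a_j\Big\|>\varepsilon f\,r(x).$$

*Proof of Lemma 3:* Suppose that this fails at $x$, and again assume (3). Write
$$w_j=w_j(x),\quad \tau=r(x)>0,\quad\lambda_j=\min\{w_j,\tau\},\quad g=\sum_j\lambda_ja_j,\quad R=10^{-6}\tau .$$
Then $\|g\|\le\varepsilon f\tau$ and $q\tau\le hR/100$. Let $\mathcal S$ consist of $q$ agents with the largest $w_j$.

Call $j$ *heavy* if $w_j>R$, and *light* otherwise. By Lemma 2,
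$$\sum_j\lambda_jw_j=g^\top x\le12\varepsilon h\tau^2,$$
so at most $12\cdot10^{12}\varepsilon h<h$ agents are heavy. Set $R_j=R$ for light agents and $R_j=R+7q\tau/h\le2R$ for heavy agents. Since $f\le2\cdot10^8q$, the choice of $\varepsilon$ gives
$$\sum_j(R_j-R)+\|g\|\le qR/100 .\tag{4}$$

Let $e_j=x_j-\mathrm P_j[x]$, so that $x_j-x=e_j-w_ja_j$. Start from $e_j=0$. We show that the adversary can maintain $\|e_j\|\le R_j$ for every $j$. A light agent then stays within $2R<\|x\|$ of $x$ forever, which contradicts resilience.

For each $i$, it suffices to make the update take the form
$$\mathrm P_i[(1-\theta)x_i+\theta y],\qquad 0\le\theta\le1,\quad\|y-x\|\le R_i.\tag{5}$$
Indeed, $\mathrm P_i[x]=\mathrm P_i\big[(1-\theta)\mathrm P_i[x]+\theta x\big]$, and $\mathrm P_i$ is nonexpansive.

*Heavy agents.* Apply Lemma 1 with $\ell=2q$ and $u=-\sum_{j\in\mathcal S\setminus\mathcal D}(x_j-x_i)$. Let $\mathcal J=\mathcal H\setminus(\mathcal S\cup\mathcal D)$, so that $|\mathcal J|\ge h/2$. The update has the form in (5), with $\theta=\alpha|\mathcal J|$ and $y$ the mean of the states in $\mathcal J$. Moreover,
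$$|\mathcal J|(y-x)=\sum_{j\in\mathcal J}e_j-g+\sum_{j\in\mathcal S\cup\mathcal D}\lambda_ja_j .$$
By (4), $\|y-x\|\le R+2(qR/100+3q\tau)/h\le R_i$.

*Light agents, first attack.* Now $\|x_i-x\|\le2R$, and therefore
$$\big|\,\|x_j-x_i\|-w_j\,\big|\le4R\qquad\text{for all }j.\tag{6}$$
Let $\mathcal B=\{j:\|x_j-x_i\|>\tau+4R\}$. By (6), $\mathcal B\subseteq\mathcal S$. Put $\hat w_j=\tau$ for $j\in\mathcal B$, and $\hat w_j=w_j$ otherwise.

By Lemma 1, the adversary can replace each $x_j$, $j\in\mathcal B$, by $x+e_j-\tau a_j$, which is within $\tau+4R$ of $x_i$. This gives $\theta=\alpha h$ and $y=x+\sigma/h$, where
$$\sigma=\sum_j(e_j-\hat w_ja_j)=\sum_je_j-g-\sum_{j\in\mathcal S}(\hat w_j-\tau)a_j .$$
Here $0\le\hat w_j-\tau\le8R$ for $j\in\mathcal S$. If $\|\sigma\|\le hR$, then (5) holds.

Suppose instead that $\|\sigma\|>hR$, and let $\nu=\sigma/\|\sigma\|$. Call $j$ *aligned* if $w_j>0$ and $a_j^\top\nu\ge1/2$. For an aligned agent, $x_j\in\mathcal X_j$ implies $a_j^\top e_j\le0$, so
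$$\nu^\top e_j\le\tfrac{\sqrt3}2R_j\le R_j-R/8 .$$
Let $N_1$ be the number of aligned agents and $N_2$ the number of nonaligned agents in $\mathcal S$. Using (4),
$$hR<\|\sigma\|=\nu^\top\sigma\le hR+qR/100-N_1R/8+8N_2R .$$
Since $N_2\le q$ and $N_1\ge q-N_2$, it follows that
$$N_1\le65q,\qquad N_2\ge q/71,\qquad\|\sigma\|\le hR+9qR .\tag{7}$$
In this case the adversary uses the following attack instead.

*Light agents, second attack.* Let $\mathcal E=\{j:\|x_j-x_i\|\ge\tau-4R\}$, which contains $\mathcal S$. Take $\ell=\min\{|\mathcal E|,66q\}$ in Lemma 1, so that $\mathcal B\subseteq\mathcal D\subseteq\mathcal E$. Either $\mathcal D\supseteq\mathcal S$ or $|\mathcal D|=66q$. In both cases, (7) shows that $\mathcal D$ has at least $q/71$ nonaligned members.

For $j\in\mathcal D$, (6) gives $w_j>0$ and $|\hat w_j-\tau|\le8R$. Hence $\sigma'=\sum_{j\in\mathcal H\setminus\mathcal D}(x_j-x)$ satisfies
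$$\|\sigma'\|\le\Big\|\sigma+\tau\sum_{j\in\mathcal D}a_j\Big\|+10\ell R\le\frac1\ell\sum_{j\in\mathcal D}\|\sigma+\ell\tau a_j\|+10\ell R .$$
Each norm in the last sum is at most $\|\sigma\|+\ell\tau$. Since $\ell\tau\le66q\tau\le\|\sigma\|$, a nonaligned $j\in\mathcal D$ satisfies the stronger bound
$$\|\sigma+\ell\tau a_j\|^2\le\|\sigma\|^2+\ell\tau\|\sigma\|+\ell^2\tau^2\le\big(\|\sigma\|+\tfrac34\ell\tau\big)^2 .$$
Consequently,
$$\|\sigma'\|\le hR+9qR+\ell\tau-\frac{q\tau}{284}+10\ell R\le hR+\ell(\tau-7R),$$
where the last step uses $9+17\cdot66<10^6/284$.

There is thus a point $z$ with $\|z-x\|\le\tau-7R$ and $\|\sigma'+\ell(z-x)\|\le hR$. Since $\|z-x_i\|\le\tau-5R<\rho$, the adversary can replace all values from $\mathcal D$ by $z$. This yields (5). ∎

The rest of the argument concerns only the vectors $a_j$. Let $\Gamma=\varepsilon f$ and $\varphi(s)=\min\{s_+,1\}$, a one-sided version of Huber's score function [9].

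**Lemma 4.** *For every $g$ with $\|g\|\le\Gamma$, there is a point $x(g)$ such that*
$$\sum_j\varphi\big(a_j^\top x(g)\big)a_j=g,\qquad r(x(g))<1,\qquad\|x(g)\|\le12h/f .$$

*Proof of Lemma 4:* The map
$$\Psi(x)=\sum_j\min\big\{w_j(x),\max\{1,r(x)\}\big\}a_j$$
is continuous and satisfies $x^\top\Psi(x)\ge r(x)^2$. By Lemma 2, $x^\top(\Psi(x)-g)>0$ on a large sphere. Brouwer's theorem therefore gives a solution of $\Psi(x)=g$.

If $r(x)\ge1$, Lemma 3 would give $\|g\|>\Gamma$. Hence $r(x)<1$, and Lemma 2 gives the bound on $\|x\|$. ∎

These conditions are semialgebraic, so we may fix a measurable choice of $x(g)$. Say that $j$ is *saturated at $g$* if $\|g\|\le\Gamma$ and $a_j^\top x(g)\ge1$. By Lemma 4,
$$\text{fewer than $f$ agents are saturated at any }g.\tag{8}$$

For $\|g\|\le\Gamma/2$, define
$$d_j=\frac1{1+(-a_j^\top x(g))_+},\qquad M=\sum_jd_ja_ja_j^\top,\qquad\kappa_j(g)=d_j\,a_j^\top M^{-1}a_j .$$
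The $\kappa_j(g)$ are the usual leverage scores of the vectors $\sqrt{d_j}\,a_j$. They lie in $[0,1]$ and sum to $m$. For $\|g\|>\Gamma/2$, set $\kappa_j(g)=0$.

**Lemma 5.** *Let $\|g\|\le\Gamma/2$ and $i\in\mathcal H$.*

1. *$\kappa_i(g)\le\bar\kappa:=\min\{1,h/\Gamma^2\}$. In particular, $\bar\kappa\ge m/h$.*
2. *If $0<s\le\Gamma/2$ and $s\kappa_i(g)\ge1$, then $i$ is saturated at $g+sa_i$.*

*Proof of Lemma 5:* Let $\|u\|\le\Gamma/2$, and put
$$t_j=a_j^\top x(g),\qquad t_j'=a_j^\top x(g+u),\qquad\Delta_j=\varphi(t_j')-\varphi(t_j).$$
Then $\Delta_j^2/d_j\le\Delta_j(t_j'-t_j)$. For $t_j\ge0$, this holds because $\varphi$ is nondecreasing and 1-Lipschitz. For $t_j<0$ and $\Delta_j\neq0$, it follows from $t_j'-t_j\ge\Delta_j+|t_j|\ge\Delta_j(1+|t_j|)$.

Since $u=\sum_j\Delta_ja_j$, the Cauchy–Schwarz inequality gives
$$u^\top M^{-1}u=\sum_j\Delta_j\,a_j^\top M^{-1}u\le\Big(\sum_j\frac{\Delta_j^2}{d_j}\Big)^{1/2}\big(u^\top M^{-1}u\big)^{1/2}.$$
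Therefore
$$u^\top M^{-1}u\le\sum_j\Delta_j(t_j'-t_j)=u^\top\big(x(g+u)-x(g)\big).\tag{9}$$

Applying (9) to all $u$ of norm $\Gamma/2$ gives $\|M^{-1}\|\le48h/(f\Gamma)\le h/\Gamma^2$. This proves the first claim. Applying it to $u=sa_i$ gives
$$t_i'\ge t_i+s\kappa_i(g)/d_i\ge t_i+1+(-t_i)_+\ge1,$$
which proves the second. ∎

Each term of the lower bound now follows by testing (8) on a suitable random $g$.

*Proof of Theorem 1:*

*The term $m\sqrt f$.* Suppose that $h\le\varepsilon m\sqrt f/32$. Put $\beta=4f/m$ and $\kappa_0=m/(4h)$. Then
$$2\beta h\bar\kappa^2\le\frac{2\beta h^2}{\Gamma^2}\le\frac m4,\qquad\frac1{\kappa_0}\le\frac\Gamma2 .\tag{10}$$
As $\bar\kappa\ge m/h$, this implies $2\beta\bar\kappa\le1/4$. We may therefore take independent symmetric random variables $\xi_j\in[-1/\kappa_0,1/\kappa_0]$ with
$$\Pr(\xi_j\ge s)=\beta\min\{\bar\kappa,1/s\},\qquad0<s\le1/\kappa_0 .$$
They satisfy $\Pr(\xi_j\ne0)=2\beta\bar\kappa$ and $\mathbb E\xi_j^2\le4\beta/\kappa_0$.

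Let $g=\sum_j\xi_ja_j$ and $g_i=g-\xi_ia_i$. We have $\mathbb E\|g\|^2\le64fh^2/m^2\le\Gamma^2/16$. Thus $\|g\|\le\Gamma/2$ with probability at least $3/4$, and $\sum_i\mathbb E\kappa_i(g)\ge3m/4$. Since $\kappa_i(g)\le\kappa_i(g_i)+\bar\kappa\mathbf 1\{\xi_i\ne0\}$, (10) yields
$$\sum_i\mathbb E\kappa_i(g_i)\ge m/2 .$$

Condition on $g_i$, which is independent of $\xi_i$. If $\kappa_i(g_i)\ge\kappa_0$, the event $\xi_i\ge1/\kappa_i(g_i)$ has probability $\beta\kappa_i(g_i)$. On this event, $i$ is saturated at $g$ by Lemma 5. The expected number of saturated agents is therefore at least
$$\beta\sum_i\big(\mathbb E\kappa_i(g_i)-\kappa_0\big)\ge\beta m/4=f .$$
This contradicts (8). Hence $h>\varepsilon m\sqrt f/32$.

*The term $f\sqrt{m\log 2m}$.* Let $K=h/(\Gamma\sqrt m)$. By Lemma 5, $m/h\le\bar\kappa\le K^2m/h$, so $K\ge1$. It remains to show that $\log 2m=O(K^2)$.

Put $s=2h/m$. If $s>\Gamma/2$, then $m<16K^2$ and we are done. Otherwise, let $\gamma$ be the centered Gaussian measure with covariance $\Gamma^2I/(16m)$, and let $A_i=\{g:\kappa_i(g)\ge1/s\}$.

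The ball $\|g\|\le\Gamma/2$ has measure at least $3/4$. At each of its points, the scores below $1/s$ sum to at most $m/2$. The point therefore belongs to at least $m/(2\bar\kappa)\ge h/(2K^2)$ of the sets $A_i$. It follows that
$$\sum_i\gamma(A_i)\ge h/(3K^2).$$

Applying the Cauchy–Schwarz inequality to the Gaussian likelihood ratio gives
$$\gamma(A_i)^2\le e^{16ms^2/\Gamma^2}\gamma(A_i+sa_i)=e^{64K^2}\gamma(A_i+sa_i).$$
By Lemma 5, agent $i$ is saturated throughout $A_i+sa_i$. So (8) implies
$$f\ge\sum_i\gamma(A_i+sa_i)\ge e^{-64K^2}\frac h{9K^4}.$$
Since $h/f=\varepsilon K\sqrt m$, we obtain $\varepsilon\sqrt m\le9K^3e^{64K^2}\le e^{67K^2}$. Together with $K\ge1$, this gives $\log 2m=O(K^2)$.

Averaging the two lower bounds on $h$ proves the theorem. ∎

### C. Proof of Theorem 2

We first give a deterministic criterion. Its proof adds a second term to the Lyapunov function of [4], [5]. This term measures how far each state is from the projection of the mean state.

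**Lemma 6.** *Let $\delta=1/40000$, $b_j=0$ for all $j$, and $\theta=\alpha h\in(0,1]$. Suppose that $f\le\delta h/\sqrt m$ and that, for every unit vector $x$ and every $\mathcal D\subseteq\mathcal H$ with $|\mathcal D|\le f$,*
$$\sum_{j\in\mathcal H}(a_j^\top x)_+^2\ge\frac h{8m},\qquad\sum_{j\in\mathcal H}(a_j^\top x)^2\le\frac{4h}m,\qquad\sum_{j\in\mathcal D}|a_j^\top x|\le\frac{\delta h}m .\tag{11}$$
*Then $V(t)=\sum_{i\in\mathcal H}\|x_i(t)\|^2$ satisfies $V(t)\le(1+m/10)\big(1-\theta/(20m)\big)^tV(0)$.*

*Proof of Lemma 6:* A prime denotes the next time step. Let $\bar x$ be the mean of the normal states, and define $u,E\ge0$ by
$$mu^2=\sum_i\|x_i-\bar x\|^2,\qquad E^2=\sum_i\|x_i-\mathrm P_i[\bar x]\|^2 .$$
Since $x_i\in\mathcal X_i$, the first inequality in (11) gives $h\|\bar x\|^2\le8m^2u^2$. Hence $V=h\|\bar x\|^2+mu^2\le9m^2u^2$.

Write $x_i'=\mathrm P_i[v_i]$, where
$$v_i=(1-\theta)x_i+\theta\bar x+\alpha\zeta_i .$$
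Here $\zeta_i$ is the sum of the retained Byzantine differences $x_{ji}-x_i$, minus the sum of the discarded normal differences.

Let $\mathcal D_i$ be the set of normal agents discarded by $i$. As in [4], each retained Byzantine value can be paired with a distinct discarded normal value at least as far from $x_i$. Thus
$$\|\zeta_i\|\le2\sum_{j\in\mathcal D_i}\|x_j-x_i\|\le2\Big(\sqrt f\,E+\frac{\delta h}m\|\bar x\|+f\|x_i-\bar x\|\Big).$$
Setting $z=h^{-1}\big(\sum_i\|\zeta_i\|^2\big)^{1/2}$, we obtain
$$z\le2\sqrt\delta\,E+8\delta u\le(u+E)/100 .\tag{12}$$

We have $\sum_i\|(1-\theta)x_i+\theta\bar x\|^2\le V-\theta mu^2$, and the projections do not increase norms. Using $\sqrt V\le3mu$, we get
$$V'/m\le V/m+\theta(-u^2+6uz+z^2).\tag{13}$$

Next, $x_i'=v_i-p_ia_i$ with $0\le p_i\le\|v_i-x_i\|$, so $\big(\sum_ip_i^2\big)^{1/2}\le\theta(\sqrt m\,u+z)$. Since $h(\bar x'-\bar x)=\sum_i(\alpha\zeta_i-p_ia_i)$, the second inequality in (11) gives
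$$\sqrt h\,\|\bar x'-\bar x\|\le\theta(2u+3z).$$
The argument following (5) gives
$$\|x_i'-\mathrm P_i[\bar x]\|\le(1-\theta)\|x_i-\mathrm P_i[\bar x]\|+\alpha\|\zeta_i\| .$$
Combining the last two bounds yields $E'\le(1-\theta)E+\theta(2u+4z)$. By convexity,
$$E'^2\le(1-\theta)E^2+\theta(2u+4z)^2 .\tag{14}$$

Let $W=V/m+E^2/10$, so that $W\le9mu^2+E^2/10$. From (12)–(14),
$$\frac{W'-W}\theta\le-0.6u^2-0.1E^2+7.6uz+2.6z^2\le-0.45u^2-0.05E^2\le-\frac W{20m}.$$
Finally, $E^2\le mu^2\le V$ implies $V\le mW\le(1+m/10)V$, and the lemma follows. ∎

*Proof of Theorem 2:* For large $C$ we have $h\ge n/2$ and $f\le\delta h/\sqrt m$. It remains to verify (11) for all possible $\mathcal H$ at once.

We use the following standard estimate [10, Theorems 3.4.6 and 4.6.1]. A matrix whose $N$ rows are independent uniform unit vectors in $\mathbb R^m$ has operator norm at most $\sqrt{N/m}+C_0(1+s/\sqrt m)$, with probability at least $1-2e^{-s^2}$. Here $C_0$ is an absolute constant and $s\ge0$ is arbitrary.

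Take $N=n$ and $s^2=3m$. For large $C$, the full matrix has norm at most $\sqrt{2n/m}$, except with probability $2e^{-3m}$. This gives the second inequality in (11).

Take $N=f$ and $s^2=3m+f\log(en/f)$, and use a union bound over the at most $(en/f)^f$ subsets of size $f$. Except with probability $2e^{-3m}$, all unit $x$ and all $\mathcal D\subseteq\{1,\dots,n\}$ with $|\mathcal D|\le f$ satisfy
$$\sum_{j\in\mathcal D}|a_j^\top x|\le C_1\Big(\sqrt f+f\sqrt{\frac{\log(en/f)}m}\Big)\le\frac{\delta n}{2m},\tag{15}$$
where $C_1$ is absolute. To see the last step, note that $y/\sqrt{\log(ey)}$ is increasing for $y\ge1$. The assumption $n/f\ge C\sqrt{m\log 2m}$ therefore implies
$$\frac{n/f}{\sqrt{\log(en/f)}}\ge\frac{C\sqrt m}{\sqrt{3\log(eC)}} .$$
Together with $n\ge Cm\sqrt f$, this proves (15) for large $C$, and hence the third inequality in (11).

For the first inequality, let $Q(x)=\sum_{j=1}^n(a_j^\top x)_+^2$. For a fixed unit $x$, the nonnegative variables $m(a_j^\top x)_+^2$ have mean $1/2$ and second moment at most $3/2$. Chernoff's method, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, gives
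$$\Pr\big(Q(x)\le n/(4m)\big)\le e^{-n/48}.$$

Apply this to a $1/20$-net of the sphere with at most $41^m$ points. For large $C$, the total failure probability is at most $e^{-3m}$. On the operator norm event above, $\sqrt Q$ is $\sqrt{2n/m}$-Lipschitz, so $Q\ge n/(6m)$ on the whole sphere. By (15), deleting the Byzantine indices reduces $Q$ by at most $\delta n/(2m)$. This proves the first inequality in (11), which also shows that the normal half-spaces intersect only in $0$.

All three events hold with probability at least $1-5e^{-3m}\ge1-e^{-m}$. Lemma 6, with $\alpha n/2\le\theta\le1$, now gives the theorem. ∎

## IV. Conclusion

For half-space constraints with a singleton intersection and stepsizes at most $1/(n-f)$, the smallest network on which algorithm (1) is resilient has $\Theta\big(m\sqrt f+f\sqrt{m\log 2m}\big)$ agents. The lower bound holds for every arrangement, and random arrangements attain it. The $\Omega(mf)$ requirement implicit in the sufficient condition of [5] can thus be lowered to this order and no further. Sharp constants, larger stepsizes, polyhedra with several facets per agent, and incomplete graphs are not covered here.
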